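# A SHORT CONVERGENCE PROOF FOR THE SAMPLE AVERAGE PENALTY METHOD IN A CLASS OF STOCHASTIC MULTIOBJECTIVE BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo and Lin approximate a stochastic multiobjective bilevel program by sampling and by penalizing a regularized gap function. Their main theorem says that accumulation points of weak Pareto optimal solutions of the approximations are, with probability one, weakly Pareto optimal for the gap function reformulation. We give a short, self-contained proof under weaker assumptions. We need continuous upper-level objectives, continuously differentiable lower-level objectives, an integrable bound on the objectives and the lower-level gradients, and divergent penalty factors for which the penalty term tends to zero almost surely at each feasible point. The proof uses no projection or Lipschitz estimates and does not presuppose that a feasible point exists. We also note that the regularity condition in their theorem on stationary points fails at every feasible point.

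**Key words:** *stochastic multiobjective bilevel program, sample average approximation, regularized gap function, weak Pareto optimality*

**Mathematics Subject Classification:** *90C15, 90C29, 90C33*

## 1 Introduction

A bilevel program describes a leader whose decision is followed by an optimal response from a follower. When both have several objectives and the data are random, one arrives at the problem studied by Luo and Lin [13]:

$$\min\ \mathbf E[F(x,y,\xi)]\qquad \text{s.t.}\quad x\in X,\ y\in S(x), \tag{1.1}$$

where $S(x)$ is the set of weak Pareto optimal solutions of

$$\min_y\ \mathbf E[f(x,y,\xi)]\qquad\text{s.t.}\quad y\in Y. \tag{1.2}$$

The sets $X\subseteq R^n$ and $Y\subseteq R^m$ are nonempty and closed, and $Y$ is convex. The functions $F$ and $f$ take values in $R^p$ and $R^q$ and are measurable in the random element $\xi$. In [13], each $f_j$ is convex in $y$.

Three lines of earlier work bear on this problem. The first is the exterior penalty method, extended to vector problems by White [17] and by Fukuda, Graña Drummond and Raupp [5]. The second is the penalization of a lower level by a gap function; see Marcotte and Zhu [15], and Kalmoun [9] for local minimizers. The third is sample average approximation (SAA). For multiobjective problems it was studied by Fliege and Xu [4], by Bonnel and Collonge [2], and recently by Li, Wang and Chen [10]. For complementarity constraints, see [11, 12].

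Luo and Lin combine these techniques. Their main result, [13, Theorem 3.3], is the almost sure convergence of weak Pareto optimal solutions in the sense of accumulation points. Their proof is the only one we know. It first establishes convergence of the sampled gap function by writing it through a projection and estimating each term, in (3.4)–(3.11) of [13]. It then compares penalized objective values along a subsequence on which one objective is singled out.

Our proof omits that analysis of the gap function. Only an inequality is needed in the limit, and since the gap function is a maximum, we can pass to the limit for each test point separately. A single comparison inequality then yields both feasibility and optimality. The only probabilistic tool is the scalar strong law of large numbers. The hypotheses, (B1)–(B3) below, follow from those of [13] and involve no second derivatives, second moments or convergence rate of the solutions.

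The ingredients are classical. The comparison inequality is the usual one for exterior penalties, and it appears for a selected objective in [13, (3.14)]. Lemma 3.2 is a form of the uniform law of large numbers [8], proved by Wald's argument [16]. Lemma 3.3 uses Ekeland's perturbation idea [3]. Our contribution is their arrangement into a complete short proof, and the weaker hypotheses that result.

Section 2 recalls the method, and Section 3 proves the convergence theorem. Section 4 discusses the result of [13] on stationary points, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e$ for a vector of ones, and "w.p.1" for "with probability one". A feasible point is *weakly Pareto optimal* if no feasible point is strictly better in every objective.

## 2 The SAA-Based Penalty Method

Let $\Lambda$ be the unit simplex in $R^q$, and let $W:=X\times Y\times\Lambda$. For $w=(x,y,\lambda)\in W$, put

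$$\Phi(w):=\mathbf E[F(x,y,\xi)],\qquad G(w):=\mathbf E\Big[\sum_{j=1}^q\lambda_j\nabla_yf_j(x,y,\xi)\Big].$$

For a fixed $\alpha>0$, Fukushima's regularized gap function [6] is

$$h(w):=\max_{z\in Y}\Big\{G(w)^T(y-z)-\frac\alpha2\|y-z\|^2\Big\}. \tag{2.1}$$

The choice $z=y$ shows that $h\ge0$ on $W$. Replacing $z$ by $y+t(z-y)$ and letting $t\downarrow0$ shows that $h(w)=0$ if and only if $G(w)^T(y-z)\le0$ for all $z\in Y$. The reformulation of (1.1)–(1.2) is

$$\min\ \Phi(w)\qquad\text{s.t.}\quad w\in\mathcal F:=\{w\in W\mid h(w)=0\}. \tag{2.2}$$

Convexity of the $f_j$ serves to identify (2.2) with the bilevel program [13, Theorem 2.1]. Like Theorem 3.3 of [13], our results concern (2.2), so we use neither this convexity nor this identification.

Let $\xi^1,\xi^2,\ldots$ be independent copies of $\xi$, and let $N_k\to\infty$. Define $\Phi^k$ and $G^k$ by replacing the expectations in $\Phi$ and $G$ with averages over $\xi^1,\ldots,\xi^{N_k}$, and set

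$$h^k(w):=\max_{z\in Y}\Big\{G^k(w)^T(y-z)-\frac\alpha2\|y-z\|^2\Big\}\ \ge 0. \tag{2.3}$$

Completing the square shows that the maximizer is the projection of $y-\alpha^{-1}G^k(w)$ onto $Y$. Hence (2.3) is the function defined in [13, (2.13)]. Given penalty factors $\rho^k>0$, the approximation problem is

$$\min\ \Theta^k(w):=\Phi^k(w)+\rho^k h^k(w)^2\,\mathbf e\qquad\text{s.t.}\quad w\in W. \tag{2.4}$$

We denote the sets of weak Pareto optimal solutions of (2.2) and (2.4) by $\bar{\mathcal O}$ and $\mathcal O_k$.

## 3 Convergence of Weak Pareto Optimal Solutions

We work under the following assumptions.

**(B1)** For every $\xi$, the function $F$ is continuous and $f$ is continuously differentiable with respect to $(x,y)$ on $X\times Y$.

**(B2)** There is an integrable function $\mathcal K(\xi)$ that bounds every $|F_j(x,y,\xi)|$, $|f_j(x,y,\xi)|$ and $\|\nabla_yf_j(x,y,\xi)\|$, for all $(x,y)\in X\times Y$ and almost every $\xi$.

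**(B3)** $\rho^k\to\infty$ and, for each $w\in\mathcal F$, $\rho^kh^k(w)^2\to0$ w.p.1.

By continuity, it suffices to impose (B2) on a countable dense subset of $X\times Y$. Its exceptional null set can therefore be chosen independently of $(x,y)$, and we discard it. We write $\mathcal K^k$ for the sample average of $\mathcal K$.

**Remark 3.1.** Assumptions (A1)–(A3) of [13] imply (B1)–(B3). Indeed, (A1) requires $F$ and $f$ to be twice continuously differentiable. Assumption (A2) contains the bounds in (B2), together with conditions on second derivatives and $\mathbf E[\mathcal K^2]<\infty$. Assumption (A3) requires, among other things, that $\rho^k\to\infty$ and $\rho^k(h^k(w)-h(w))\to0$ for each $w\in W$. For $w\in\mathcal F$, this gives

$$\rho^kh^k(w)^2=\big(\rho^kh^k(w)\big)^2/\rho^k\to0.$$

**Lemma 3.2.** *Let $\psi(w,\xi)$ be real-valued, continuous in $w\in W$ and measurable in $\xi$, with $|\psi(w,\xi)|\le\mathcal K(\xi)$. Then, w.p.1,*

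$$\frac1{N_k}\sum_{i=1}^{N_k}\psi(w^k,\xi^i)\to\mathbf E[\psi(\bar w,\xi)]$$

*along every subsequence on which $w^k\to\bar w$ in $W$. The exceptional null set does not depend on the points or on the subsequence.*

*Proof.* For each open ball $B$ that has rational center and radius and meets $W$, put $\psi_B(\xi):=\inf_{w\in B\cap W}\psi(w,\xi)$. The infimum can be taken over a countable dense subset, so $\psi_B$ is measurable, and $|\psi_B|\le\mathcal K$. W.p.1, the strong law of large numbers holds for all of these countably many functions. If $w^k\to\bar w\in B$, then eventually $w^k\in B$, and so

$$\liminf_k\frac1{N_k}\sum_{i=1}^{N_k}\psi(w^k,\xi^i)\ge\mathbf E[\psi_B(\xi)].$$

As $B$ shrinks to $\bar w$, the right-hand side tends to $\mathbf E[\psi(\bar w,\xi)]$ by dominated convergence. The same argument for $-\psi$ completes the proof. □

**Lemma 3.3.** *Under* (B1)–(B2), *$\inf_{w\in W}h^k(w)=0$ for every $k$.*

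*Proof.* Fix $x\in X$ and $\lambda=(1,0,\ldots,0)$, and let $\varphi(y)$ be the sample average of $f_1(x,y,\cdot)$. Then $\nabla\varphi(y)=G^k(x,y,\lambda)$. Since $\varphi$ is bounded on $Y$, for each $\varepsilon>0$ the function $\varphi+\varepsilon\|\cdot\|$ has a minimizer $y$ on $Y$. For $z\in Y$ and $t\in(0,1]$, it follows that

$$\varphi(y)-\varphi(y+t(z-y))\le\varepsilon t\|y-z\|.$$

Dividing by $t$ and letting $t\downarrow0$ gives $\nabla\varphi(y)^T(y-z)\le\varepsilon\|y-z\|$. Hence

$$h^k(x,y,\lambda)\le\max_{s\ge0}\Big\{\varepsilon s-\frac\alpha2s^2\Big\}=\frac{\varepsilon^2}{2\alpha}. \tag{3.1}$$

Since $\varepsilon$ is arbitrary, the lemma follows. □

By Remark 3.1, the next theorem contains Theorem 3.3 of [13].

**Theorem 3.4.** *Let* (B1)–(B3) *hold. Then, w.p.1, every accumulation point of every sequence $\{w^k\}$ with $w^k\in\mathcal O_k$ belongs to $\bar{\mathcal O}$.*

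*Proof.* Let $D$ be a countable dense subset of $\mathcal F$, empty if $\mathcal F$ is empty. W.p.1, we have $\mathcal K^k\to\mathbf E[\mathcal K]$, the limit in (B3) holds at every point of $D$, and the conclusion of Lemma 3.2 holds for each component of $F$ and of $\sum_j\lambda_j\nabla_yf_j$. Fix such a sample sequence. Let $w^k=(x^k,y^k,\lambda^k)\in\mathcal O_k$, and take all limits along a subsequence on which $w^k\to\bar w=(\bar x,\bar y,\bar\lambda)$. Since $W$ is closed, $\bar w\in W$.

For every $w\in W$, some component of $\Theta^k(w)-\Theta^k(w^k)$ is nonnegative. In other words,

$$0\le\rho^kh^k(w^k)^2\le\rho^kh^k(w)^2+\max_{1\le j\le p}\big\{\Phi^k_j(w)-\Phi^k_j(w^k)\big\},\qquad\forall w\in W. \tag{3.2}$$

(i) *Feasibility.* The maximum in (3.2) is at most $2\mathcal K^k$. Taking the infimum over $w$ and using Lemma 3.3, we get $\rho^kh^k(w^k)^2\le2\mathcal K^k$, so $h^k(w^k)\to0$. For each fixed $z\in Y$, (2.3) gives

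$$G^k(w^k)^T(y^k-z)-\frac\alpha2\|y^k-z\|^2\le h^k(w^k).$$

In the limit, $G(\bar w)^T(\bar y-z)-\frac\alpha2\|\bar y-z\|^2\le0$. Thus $h(\bar w)=0$, that is, $\bar w\in\mathcal F$.

(ii) *Optimality.* For $w\in D$, passing to the limit in (3.2) gives

$$0\le\max_{1\le j\le p}\big\{\Phi_j(w)-\Phi_j(\bar w)\big\}.$$

By dominated convergence $\Phi$ is continuous, so this inequality extends to all $w\in\mathcal F$. Hence no feasible point is strictly better than $\bar w$ in every objective, and $\bar w\in\bar{\mathcal O}$. □

**Remark 3.5.** The proof in [13] fixes a point of $\mathcal F$, and so takes $\mathcal F\ne\emptyset$ for granted. If this is assumed, Lemma 3.3 can be deleted: (3.2) at any one point of $D$ already shows that $\rho^kh^k(w^k)^2$ is bounded. The proof in [13] also applies the mean value theorem on segments that may leave $X\times Y$ when $X$ is not convex. Lemma 3.2 avoids this difficulty.

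Under the second moment condition of [13], assumption (B3) can be secured by an explicit choice of $\rho^k$. The following corollary is not needed for Theorem 3.4.

**Corollary 3.6.** *Let* (B1)–(B2) *hold with $\mathbf E[\mathcal K^2]<\infty$. If $\rho^k\to\infty$ and $\rho^k=O(N_k^\beta)$ for some $\beta<2$, then* (B3) *holds, and hence so does the conclusion of Theorem 3.4.*

*Proof.* Let $w\in\mathcal F$ and $\varepsilon_k:=\|G^k(w)-G(w)\|$. For all $z\in Y$ we have $G(w)^T(y-z)\le0$, and therefore $G^k(w)^T(y-z)\le\varepsilon_k\|y-z\|$. As in (3.1), $h^k(w)\le\varepsilon_k^2/(2\alpha)$.

By the law of the iterated logarithm [7], an average of $N$ independent, identically distributed variables with finite variance differs from their mean by $O(\sqrt{\log\log N/N})$ w.p.1. Applying this to the components of $G^k(w)$, we obtain

$$\rho^kh^k(w)^2=O\big(N_k^{\beta-2}(\log\log N_k)^2\big)\to0\quad\text{w.p.1.}\qquad\square$$

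## 4 On the Convergence of Pareto Stationary Points

As in [13, Section 4], let $X=\{x\mid g(x)\le0\}$ and $Y=\{y\mid c(y)\le0\}$, where $g$ and $c$ are continuously differentiable. Theorem 4.6 of [13] says that an accumulation point $\bar w$ of Pareto stationary points of (2.4) is w.p.1 Pareto stationary for (2.2). It assumes (A1)–(A3), bounded values $\Theta^k(w^k)$, and the Basic Regularity Condition (BRC) at $\bar w$.

The BRC is defined at points $\bar w\in\mathcal F$ and presupposes that $h$ is differentiable there. It requires that, for some index $t$, the system

$$\sum_{j\ne t}\sigma_j\nabla\Phi_j(\bar w)+\delta\nabla h(\bar w)+\begin{pmatrix}\sum_iu_i\nabla g_i(\bar x)\\ \sum_iv_i\nabla c_i(\bar y)\\ l\mathbf e-\mu\end{pmatrix}=0 \tag{4.1}$$

have only the zero solution among multipliers satisfying

$$\sigma,u,v,\mu\ge0,\qquad\delta,l\in R,\qquad u^Tg(\bar x)=v^Tc(\bar y)=\mu^T\bar\lambda=0. \tag{4.2}$$

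The following observation is the argument of Ye and Zhu for value function constraints [19] (see also [18]), applied to $h$.

**Proposition 4.1.** *The BRC fails at every $\bar w\in\mathcal F$ at which $h$ is differentiable.*

*Proof.* Since $h\ge0$ on $W$ and $h(\bar w)=0$, the point $\bar w$ minimizes $h$ subject to $g(x)\le0$, $c(y)\le0$, $\lambda\ge0$ and $\mathbf e^T\lambda=1$. The Fritz John theorem [14] applies to any minimizer of a differentiable function under finitely many continuously differentiable constraints. It gives a nonzero vector $(\delta,u,v,\mu,l)$ satisfying (4.1)–(4.2) with $\sigma=0$, whatever the index $t$. □

The BRC cannot be sidestepped by an infeasible limit. A bound $\|\Theta^k(w^k)\|\le C$ gives $\rho^kh^k(w^k)^2\le C+\mathcal K^k$, and then $\bar w\in\mathcal F$ w.p.1 by step (i) of the proof of Theorem 3.4. Thus Theorem 4.6 of [13] is true as stated, but vacuously. We do not offer a replacement. For limiting stationarity of regularized gap function reformulations with unbounded multipliers, see Bai, Zeng and Zhang [1].

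## 5 Conclusions

Under (B1)–(B3), which are weaker than the assumptions of Luo and Lin, we derived their main convergence theorem from the comparison inequality (3.2) and two elementary lemmas. When the bound $\mathcal K$ is square integrable, the penalty factors may grow like $N_k^\beta$ for any $\beta\in(0,2)$. A nonvacuous theorem on stationary points for this method would need a regularity condition other than the BRC.
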